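# Hilbert bases one row away from a unimodular graph violate Sebő's conjecture only through $K_5$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take the incidence matrix of a graph that is bipartite (half-edges allowed) or has no two disjoint odd cycles, add one integer row, and suppose that the columns form a Hilbert basis. We prove that this Hilbert basis has a unimodular cover, and hence the integer Carathéodory property, unless such a cover already fails to exist on five pairwise adjacent vertices. If there are no parallel edges, the counterexample of Bruns and Gubeladze is the only obstruction. We also show that if a pointed Hilbert basis of rank $n$ arises from an arbitrary unimodular matrix by adding $k$ rows, then $n+k$ elements suffice for almost all lattice points of its cone. This bound is sharp for every $k$.

## 1 Introduction

For a finite set $X$ of integer vectors, let $\mathrm{cone}(X)$, $\mathrm{int.cone}(X)$ and $\mathbb ZX$ be the sets of its nonnegative, nonnegative integer and integer combinations. We call $X$ a *Hilbert basis* if $\mathrm{int.cone}(X)=\mathrm{cone}(X)\cap\mathbb ZX$. This includes the sets that generate all integer points of their cone, such as the active rows at a face of a totally dual integral (TDI) system with integer matrix [9].

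A Hilbert basis has the *integer Carathéodory property* (ICP) if every vector of $\mathrm{int.cone}(X)$ is a nonnegative integer combination of linearly independent elements of $X$. It has a *unimodular cover* if $\mathrm{cone}(X)$ is the union of the cones of those subsets of $X$ that are bases of $\mathbb ZX$. The second property implies the first.

Cook, Fonlupt and Schrijver [7] showed that $2n-1$ elements suffice for each lattice point of a pointed cone of dimension $n$. Sebő [13] lowered this to $2n-2$, proved that unimodular covers exist for $n\le3$, and conjectured that they always do. Bruns and Gubeladze [3] found a counterexample $B_{10}$ with ten vectors of rank six. In [4] it was shown to violate the ICP as well: some lattice points need seven elements, and none needs more. Bruns [2] reports that every counterexample found in his computer searches contains $B_{10}$.

Pap [12] proved that recognizing Hilbert bases is co-NP-complete. Her hard instances are hypergraphs that become bipartite graphs when one vertex is removed, so they are a single row away from total unimodularity. In this note we ask whether Hilbert bases of this kind still decompose as well as totally unimodular ones. They do, and we can locate the obstruction in a larger class.

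Our graphs may have parallel edges and *half-edges* (edges with one end), but no loops. Half-edges are ignored in the definition of bipartiteness. We call a graph *unimodular* if each component is either bipartite, or has no half-edge and no two vertex-disjoint odd cycles. For $G=(V,E)$ and $w\in\mathbb Z^E$ let
$$X(G,w)=\{(\chi_e,w_e):e\in E\}.$$
A *5-clique* is a set of five pairwise adjacent vertices. Santos observed (see [2, Remark 6]) that $B_{10}$ is linearly isomorphic to $X(K_5,w)$, where $w$ is $0$ on a 5-cycle and $1$ on its complement.

**Theorem 1.1.** *Let $G$ be a unimodular graph and let $X=X(G,w)$ be a Hilbert basis of rank $n$.*

*(a) $X$ has a unimodular cover if and only if $X(G[U],w)$ has one for every 5-clique $U$. The same holds for the ICP.*

*(b) If $G$ has no parallel edges, then each of the two properties holds if and only if there is no 5-clique $U$ with $X(G[U],w)$ linearly isomorphic to $B_{10}$. Even if there is one, every vector of $\mathrm{int.cone}(X)$ needs at most $n+1$ elements.*

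In particular, every Hilbert basis arising in Pap's reduction has a unimodular cover. Applying the theorem to the active rows at an optimal face gives the following.

**Corollary 1.2.** *Let $G$ be a unimodular graph without a 5-clique, and consider a TDI system whose rows are the vectors of $X(G,w)$. For every integer objective with finite optimum, the dual has an integral optimal solution supported on linearly independent rows.*

We do not classify the five-vertex examples with parallel edges, and we do not know whether Theorem 1.1 has an analogue for all unimodular matrices. For these we prove a weaker statement, which allows any number of extra rows. A family of vectors is *unimodular* if all its maximal independent subfamilies generate the same lattice.

**Theorem 1.3.** *Let $X$ be a Hilbert basis of rank $n$ with a pointed cone. Suppose that deleting some coordinates turns $X$ into a unimodular family of rank $n-k$. Then all vectors of $\mathrm{int.cone}(X)$ outside a set of density zero need at most $n+k$ elements. For every $k$ there is an example where this is best possible.*

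For arbitrary pointed Hilbert bases, Aliev, Henk, Hogan, Kuhlmann and Oertel [1] proved such a statement with $\lfloor 3n/2\rfloor$ in place of $n+k$.

The closest predecessor of Theorem 1.1 is due to Ohsugi and Hibi [11]. They showed that the incidence vectors of a connected graph, with no extra row, have a unimodular cover whenever they form a Hilbert basis. Integer Carathéodory theorems are also known for totally unimodular, nearly totally unimodular and bimodular *inequality* descriptions [8, 1], and for simplicial cones generated by totally equimodular matrices [5, 6]. Lasoń and Michałek [10] added a coordinate to unimodular graphs in order to construct non-normal polytopes. From [12] we take the idea of studying basic solutions whose support has no leaf, together with the chords of their cycles.

## 2 Proof of Theorem 1.1

We may assume that parallel edges have different weights. Let $A$ be the incidence matrix of $G$, and write $X_F$ for the vectors of an edge set $F$. A *perfect matching* of $W\subseteq V$ is a partition of $W$ into edges, half-edges included. A *variant* of an edge set is obtained by replacing some of its edges, possibly none, by parallel ones.

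A *circuit* is a minimal dependent set of columns of $A$. We recall the standard description, in which two parallel edges count as a cycle.

- If $G$ is bipartite, let $G^+$ arise by giving all half-edges a new common second end $r$. The circuits are the cycles of $G^+$.
- If $G$ is connected and not bipartite, then $A$ has rank $|V|$. A spanning subgraph has full rank exactly if all its components contain odd cycles. As $G$ is unimodular, the circuits are the even cycles and the *bowties*, that is, pairs of odd cycles with exactly one common vertex.

Each circuit supports a kernel vector $c$ with nonzero entries $\pm1$, and we call $|wc|$ its *weight*. In particular every column basis of $A$ generates the column lattice $\mathbb ZA$.

If $w$ is in the row space of $A$, the theorem follows from Carathéodory's theorem. Otherwise, subtract a combination of rows from $w$ so that it vanishes on a column basis, and divide by the greatest common divisor of the resulting integers. This is a linear isomorphism, after which $\mathbb ZX=\mathbb ZA\times\mathbb Z$. Hence:

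**(G)** *For every $d$, the values $wx$ with $Ax=d$ and $x\in\mathbb Z^E_+$ form a set of consecutive integers.*

Conversely, if $w$ is not in the row space, then (G) makes $X$ a Hilbert basis with this lattice, because $\{x\ge0:Ax=d\}$ has integral vertices for $d\in\mathbb ZA$. Property (G) passes to induced subgraphs.

Call $\mathbf z=(d,\tau)\in\mathrm{cone}(X)$ *generic* if it is not in the span of fewer than $n$ elements of $X$. Then
$$Q=\{x\ge0:\ Ax=d,\ wx=\tau\}$$
is a polytope whose vertices are its points with exactly $n$ positive entries. We call the supports of these vertices *states*. A state consists of a column basis of $A$ and one more edge, so it contains exactly one circuit. We call such a circuit *basic*; its weight is not zero.

**Proposition 2.1.** *Let $G$ be unimodular, let $w$ satisfy (G) and lie outside the row space of $A$, and let $\mathbf z$ be generic. Then some basic circuit has weight $1$, or some state has six edges inside a 5-clique $U$. If $G$ has no parallel edges, the second alternative may be required to have $X(G[U],w)\cong B_{10}$.*

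We first deduce the theorem. A state whose circuit has weight $1$ is a basis of $\mathbb ZX$. For a state $S$ of the second kind, let $K$ be the edge set of $G[U]$ and let $T=S\setminus K$. Then $K$ contains a circuit of nonzero weight, so $(0,1)\in\mathbb ZX_K$ by (G). Therefore
$$\mathbb ZX=\mathbb ZX_T\oplus\mathbb ZX_K,$$
where $X_T$ consists of $n-6$ independent vectors.

Generic points are dense, so $\mathrm{cone}(X)$ is covered by cones of lattice bases contained in $X$ and by the cones of these sets $X_{T\cup K}$. Thus a unimodular cover, or the ICP, passes from the 5-cliques to $X$. Both properties also pass from $X$ to each 5-clique, since its vectors are the elements of $X$ on a face of the cone. This gives (a). Part (b) follows from the same covering and the facts about $B_{10}$ quoted above.

It remains to prove the proposition. Take a counterexample with the fewest vertices. It has no isolated vertex, and **every basic circuit has weight at least $2$**.

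For a state $S$ and an edge $e\notin S$ there is exactly one other state $S+e-f$. We say that $f$ *leaves* when we *pivot on* $e$. We use two facts about pivots.

**(P1)** If the circuit $C$ of $S$ is not the only circuit in $C+e$, then the leaving edge is in $C$. Indeed, $X_{C+e}$ is then dependent, so it supports the direction of the pivot.

**(P2)** If $e,e'\notin S$ have different leaving edges, then some state within $S+e+e'$ contains both. Indeed, the corresponding face of $Q$ is a polygon whose sides $x_e=0$ and $x_{e'}=0$ meet at $S$. If it were a triangle, the edge vanishing on the third side would leave in both pivots. So it has a vertex on neither of the first two sides.

**Claim 2.2.** *$G$ is connected, $|V|\ge3$, and every vertex of $V$ has degree at least $2$ in every state.*

*Proof.* If $|V|\le2$, then $n\le3$. Sebő's theorem then gives a state that generates $\mathbb ZX$, and its circuit has weight $1$.

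In each of the other two cases we find a smaller induced subgraph $G_1$, with matrix $A_1$, and a set $T$ of at most $\mathrm{rank}\,A-\mathrm{rank}\,A_1$ edges, such that some $x\in Q$ is supported on $E(G_1)\cup T$.

If $v$ meets only one edge $e$ of a state, take $G_1=G-v$ and $T=\{e\}$. If $G$ is the disjoint union of $G_1$ and $G_2$, let $[l_i,u_i]$ be the range of $w$ on the polytope $\{x\ge0:A_ix=d_i\}$ of $G_i$. Then $\tau$ lies in $[l_1,u_1]+l_2$ or in $u_1+[l_2,u_2]$. So, after renaming, some $x\in Q$ restricts to a vertex of the polytope of $G_2$. Let $T$ be the support of that vertex.

Let $\mathbf z_1$ be the contribution of $G_1$ to $\mathbf z$. As $\mathbf z$ is generic, $X(G_1,w)$ has rank $\mathrm{rank}\,A_1+1=n-|T|$, and $\mathbf z_1$ is generic for it. Adding $T$ to a state for $\mathbf z_1$ gives a state for $\mathbf z$. The proposition for $G_1$ now gives it for $G$, a contradiction. □

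In particular, a state contained in a subgraph $H$ omits at most $\deg_H(v)-2$ edges of $H$ at each $v\in V$. We use this constantly.

**Claim 2.3.** *Let $G$ be bipartite, and let $C$ be a basic cycle avoiding $r$ that has half-edges at vertices of both colour classes. Then $V(C)=V$, and some state is a Hamiltonian cycle of $G^+$.*

*Proof.* A state is a connected spanning subgraph of $G^+$ with one cycle and with no leaf other than $r$. So a state containing $C$ consists of $C$ and a path from some $a\in V(C)$ to $r$.

Suppose this path has more than one edge. Pivot on a half-edge at a vertex $v$ of $C$ in the class of $a$. All ends of the leaving edge lie in $\{a,v\}$, but the state has no such edge.

Hence the path is one half-edge and $V(C)=V$. The sum of $d$ is then larger on the class of $a$ than on the other class, so every state has a half-edge in the class of $a$. Pivoting on a half-edge of the other class gives a state in which $r$ has degree $2$. This state is a Hamiltonian cycle. □

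**Claim 2.4.** *No state contains two parallel edges, and every variant of a state is a state.*

*Proof.* Two parallel edges $e,e'$ in a state form its circuit. If they have two ends, then at most one of these carries a half-edge, by Claim 2.3 and $|V|\ge3$. So (G), applied to $\chi_e$, gives a parallel edge of weight strictly between $w_e$ and $w_{e'}$. By (P1), pivoting on it yields a basic pair of smaller weight. Repeating this, we reach weight $1$, a contradiction.

Consequently, when we pivot on an edge parallel to an edge of a state, that edge leaves. □

We will reach several contradictions through the following immediate consequence of (G).

**(G′)** *The nonnegative integer solutions of a system $Ax=d'$ cannot be split into two nonempty families such that any two solutions from different families differ by the $\pm1$ vector of a basic circuit.*

**Claim 2.5.** *$G$ is not bipartite.*

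*Proof.* Suppose it is. Choose a basic cycle $C$ of $G^+$ with $W=V(C)\setminus\{r\}$ as small as possible and, subject to this, passing through $r$ if possible. It is the union of two perfect matchings $M,N$ of $W$. By (P1), pivoting on a chord of $C$ in $G^+$ makes one of the two cycles through that chord basic. So the only possible chords join the two neighbours of $r$ on $C$.

Suppose there is no chord. If $r\notin V(C)$, then by Claim 2.3 and our choice the half-edges on $W$ lie in one colour class, so no perfect matching of $W$ uses them. Whether or not $r\in V(C)$, every perfect matching of $W$ is therefore a variant of $M$ or $N$. With Claim 2.4, this contradicts (G′).

Suppose there is a chord $g$. Then $r\in V(C)$ and $W=V$, and one of the matchings, say $M$, contains both half-edges of $C$. Replace these by $g$ to get $M'$. The triangle through $g$ and $r$ is not basic, as $|W|\ge3$, so $M'\cup N$ is basic. Every perfect matching of $W$ is a variant of $M$, $M'$ or $N$. Separating the variants of $N$ from the rest contradicts (G′). □

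From now on $G$ has no half-edges, and any two odd cycles meet. Every state is a connected, non-bipartite spanning subgraph with $|V|+1$ edges.

A *chord* of an even cycle joins two of its non-consecutive vertices. It is *odd* if its ends lie in the same colour class of the cycle, and *even* otherwise. By (P1), pivoting on an even chord of a basic cycle gives a shorter basic cycle. For odd chords we have the following.

**(†)** *Let $P$ be a subpath of an even cycle $C$. If some odd cycle meets $C$ only within $P$, then every odd chord of $C$ has an end on $P$.*

Otherwise one of the two odd cycles formed by the chord would avoid $P$.

**Claim 2.6.** *Some basic circuit is a cycle. Every basic cycle $C$ has an odd chord in each colour class. Every state containing $C$ has the form $C\cup R$, where $R$ is a path meeting $C$ exactly in its two distinct ends.*

*Proof.* Suppose all basic circuits are bowties. By Claim 2.2 every state is then a bowtie. Let $S$ be one, with centre $s$. If we pivot on an edge $uv$ that is not parallel to an edge of $S$, then the leaving edge is, say, $su$, and $v\ne s$. The new state has two vertices of degree $3$, so it is not a bowtie.

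Thus every edge of $G$ belongs to $S$ or is parallel to an edge of $S$. Let $c=c^+-c^-$ be the kernel vector of $S$. The nonnegative integer solutions of $Ax=Ac^+$ are the variants of $c^+$ and $c^-$, contradicting (G′).

Next take a shortest basic cycle violating the second assertion. It has no even chord, since pivoting on one would give a shorter violating cycle. A perfect matching of its vertex set uses equally many odd chords in the two classes, hence none. This again contradicts (G′).

Finally, a state containing $C$ that is not of the stated form contains an odd cycle with at most one vertex on $C$. This is impossible by (†) and the second assertion. □

A *cross* of an even cycle is a pair of odd chords, one in each class, whose ends alternate along the cycle. The four ends cut the cycle into four *arcs* of odd length. Each pair of opposite arcs forms an even cycle with the two chords. We call the cross *resolved* if one of these two cycles is basic.

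**Claim 2.7.** *Some basic cycle $C$ without even chords has an unresolved cross. In every state $C\cup R$ for such a cycle, the ends of $R$ lie in different classes.*

*Proof.* Among the shortest basic cycles choose one of least weight $k$. Write it as $M\cup N$, where $M$ and $N$ are perfect matchings of its vertex set $W$ and $w(M)-w(N)=k$. No basic cycle on $W$ has an even chord. Suppose that all crosses of all these cycles are resolved. By (G) there is a perfect matching $Y$ of $W$ with $w(Y)=w(N)+1$.

If $Y$ contains a chord, then it contains a cross. Indeed, the ends of the chords in $Y$ alternate between the two classes along the cycle. Take a shortest subpath joining the ends of one such chord. Its interior contains an end of a chord of the other class, whose second end lies outside the subpath by minimality.

The cycle resolving this cross cannot be shorter. So it arises by replacing two edges, both from the same one of the two matchings, by two edges of $Y$. Repeat this with the new cycle. Edges of $Y$ are never removed, so we end with a basic cycle of which $Y$ contains no chord.

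Now $Y$ is a variant of one of the two matchings of this last cycle. The other matching contains no edge of $Y$, so it was never changed. Hence $Y\cup N$ or $Y\cup M$ is basic. Their weights are $1$ and $k-1$, a contradiction.

For the second assertion, let $g,g'$ be the unresolved cross, and suppose both ends of $R$ are in the class of $g$. Either $R=g$, or in the pivot on $g$ both ends of the leaving edge lie on $C$ in that class, so the leaving edge is all of $R$. In either case $C+g$ is a state.

Thus $V(C)=V$ and the sum of $d$ is larger on the class of $g$, so $C+g'$ is not a state. Pivoting on $g'$ in $C+g$ therefore removes an edge of $C$, and this resolves the cross. □

**Claim 2.8.** *Let $S=C\cup R$ be a state, where $C$ has no even chord and the ends $a,b$ of $R$ lie in different classes. Then two odd chords of $C$ from different classes have different leaving edges.*

*Proof.* The path $R$ has even length, so each of its edges has an inner vertex of $R$ as an end. Hence a state within $S$ plus some chords of $C$ contains all of $R$.

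Two chords in the same class have the same leaving edge. Otherwise (P2) gives a state that contains both and omits two edges of $C$. Each of these has an end in the other class, where only one vertex has degree above $2$, and that degree is $3$. This is impossible.

So if the claim fails, all chords have the same leaving edge $f$. Considering one chord from each class shows that $f=ab$. Then $S-f$ is an odd Hamiltonian cycle. Let $J$ consist of $f$, its parallel edges and the chords of $C$. By Claim 2.4, $D+h$ is a state for every variant $D$ of $S-f$ and every $h\in J$.

Let $\rho_D(h)=wc$, where $c$ is the kernel vector supported in $D+h$ with $c_h=1$. Then $|\rho_D(h)|\ge2$. Let $x^D$ be the solution of $Ax=d$ supported on $D$. The vertex $x$ of $Q$ with support $D+h$ satisfies
$$\tau-wx^D=x_h\,\rho_D(h),$$
so the sign of $\rho_D(h)$ does not depend on $h$.

The sign does not depend on $D$ either. Indeed, the weights in each parallel class are consecutive, and a unit step within a class changes $\rho_D(f)$ by at most $1$. Negating $w$ and $\tau$ if necessary, we have $\rho_D(h)\ge2$ for all $D$ and $h$.

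Let $N$ be the heaviest variant of the perfect matching of $C$ that avoids $f$. Since $\rho_D(f)>0$ for all $D$, some matching covering the same vertices as $N$ is heavier. Choose a minimal subset $N_0\subseteq N$ with this property. By (G) there is a matching $Y$ on the vertices of $N_0$ with $w(Y)=w(N_0)+1$.

No edge of $Y$ is equal or parallel to an edge of $N_0$, since deleting both would contradict minimality. So some variant $D$ contains $N_0$ and $Y\setminus J$. Expanding $\chi_Y-\chi_{N_0}$ in the fundamental circuits of $D$ gives
$$1=\sum_{h\in Y\cap J}\rho_D(h),$$
which is impossible. □

We can now build the $K_5$.

**Claim 2.9.** *$G$ has a spanning subdivision $H$ of $K_5$ in which all ten paths have odd length. Some state arises from $H$ by deleting four edges that form a path on the five branch vertices.*

*Proof.* Take $S=C\cup R$ and an unresolved cross as in Claim 2.7. By Claim 2.8 and (P2), there is a state $S'$ obtained from $S$ by adding the cross and deleting two edges $f,f'$ of $C$. As the cross is unresolved, these edges lie on two adjacent arcs.

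Name the ends of the cross $p,t,u,q$ in cyclic order, so that its chords are $pu$ and $tq$. Write $[x,y]$ for the subpath of $C$ from $x$ to $y$ in this direction. We may assume that $f$ lies on $[p,t]$ and $f'$ on $[t,u]$. Let $a$ be the end of $R$ in the class of $t$, and $b$ the other end. We will use the odd cycles
$$D_1=pu+[u,p],\qquad D_2=pu+[p,u],\qquad D_3=tq+[t,q],\qquad D_4=tq+[q,t].$$

*The ends of $R$.* The ends of $f$ and $f'$ in the class of $t$ belong to $\{t,a\}$, and both can be $t$ only if $a=t$. So $a$ lies on $[p,u]$. Reversing the direction if necessary, we may assume that $a$ lies on $[p,t]$.

The vertex $b$ is not interior to $[p,u]$, since otherwise an odd cycle through $R$ would avoid $D_1$. The degrees now force $f=pa$ and $f'=tu$.

We may also assume that $b$ lies on $[u,q]$. If $a=t$, this holds after a reversal if necessary. If $a\ne t$ and $b$ were on $[q,p]$, the odd cycle $R+[b,a]$ would avoid $D_3$.

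*An edge from $R$ to $q$.* The state $S'$ contains the even cycle
$$C'=tq+[a,t]+R+[b,q].$$
By Claim 2.6, $C'$ has an odd chord $sy$ in the class of $q$. This class does not contain $t$, $a$ or $b$. Applying (†) to $D_1$, we may assume that $y$ lies on $[b,q]$.

The end $s$ is not on $[b,q]$, since this would give an odd cycle avoiding $D_2$. It is not on $[a,t]$, since $sy$ would then be an even chord of $C$. So $s$ is an inner vertex of $R$, and it splits $R$ into odd paths $R_a$ and $R_b$ ending at $a$ and $b$.

The odd cycle $sy+R_b+[b,y]$ meets $D_2$, so $b=u$. It also meets $D_4$, so $y=q$.

*The edge $ps$.* Put $H_0=S+pb+tq+sq$, so that $S'=H_0-pa-tb-sq$. In $H_0$ both $p$ and $s$ are joined to $a,b,q$, by the six odd paths
$$pa,\quad pb,\quad [q,p],\qquad R_a,\quad R_b,\quad sq.$$
These form three even cycles through $p$ and $s$. We show that one of them is basic.

Suppose not. Then no state within $H_0$ contains all three edges at $p$, or all three edges at $s$. Pivot on $sq$ in $S'$. The leaving edge must be $sa$ or $sb$. As $a$ has degree $2$ in $S'+sq$, it is $sb$.

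Now pivot on $pa$. The leaving edge must be $pb$ or $pq$. As $b$ has already lost $tb$ and $sb$, it is $pq$. The resulting state contains $[p,t]+tq+[b,q]+pb$, which resolves the cross. This is a contradiction.

So one of the three cycles, say $\Gamma$, is basic. Any two of $a,b,q$ are joined by one of the odd paths $[a,t]+tb$, $[a,t]+tq$ and $[b,q]$. Hence each of the four paths forming $\Gamma$ extends, through the one of $a,b,q$ not on $\Gamma$, to an odd cycle meeting $\Gamma$ only in that path. By (†), every odd chord of $\Gamma$ has an end on each of the four paths. The chord in the class of $p$ given by Claim 2.6 is therefore an edge $ps$.

Finally, the odd cycle $ps+R_a+pa$ meets $D_3$, so $a=t$. Thus $H=H_0+ps$ is the required subdivision, and $S$ arises from it by deleting the path $b,p,s,q,t$. □

**Claim 2.10.** *No edge of $K_5$ is subdivided in $H$.*

*Proof.* Number the branch vertices $1,\dots,5$. A state within $H$ omits four edges. Each of them joins two branch vertices, and at most two meet at any vertex. They cannot form a triangle and a disjoint edge, because the state would then be bipartite. So they form a path or a 4-cycle. We write $\langle12345\rangle$ for $H$ minus the path $1,2,3,4,5$, and $(2345)$ for $H$ minus the 4-cycle $2,3,4,5$.

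Let $\langle12345\rangle$ be a state. Its even cycle $C$ passes through $1,4,2,5$ in this order, and $R$ runs from $1$ through $3$ to $5$. By (†), applied to the subdivided triangles through $3$, every odd chord of $C$ joins $1$ to $2$ or $4$ to $5$.

Moreover, $C$ has no even chord. Pivoting on one would give a shorter basic cycle, which contains $1,2,4,5$ by Claim 2.6. The leaving edge would lie on the bypassed subpath. That subpath has length at least $3$ and all its inner vertices have degree $2$, which is impossible.

The following two rules hold for every numbering of the branch vertices.

(i) *If $\langle12345\rangle$ is a state, then so is $(2345)$ or $(1234)$.*

Pivoting on $12$ removes $25$ or $15$. Pivoting on $45$ removes $14$ or $15$. By Claim 2.8 the two pivots do not both remove $15$.

(ii) *If $\langle12345\rangle$ and $(2345)$ are states, then so is $\langle15234\rangle$.*

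Pivoting on $45$ in $(2345)$ gives $\langle15234\rangle$ or $\langle14325\rangle$. In the second case $14$ and $25$ are edges of $C$. Write $C=M\cup N$ with $14,25\in M$, and put $M'=M-14-25+12+45$. The basic cycle of $\langle14325\rangle$ is $M'\cup N$. All perfect matchings of $V(C)$ are variants of $M$, $M'$ or $N$, which contradicts (G′).

By Claim 2.9 and (i), we may assume that $\langle12345\rangle$ and $(2345)$ are states. Repeated use of (ii) gives the states
$$\langle12345\rangle,\quad\langle15234\rangle,\quad\langle14523\rangle,\quad\langle13452\rangle. \tag{1}$$
Every edge of $K_5$ other than $24$ and $35$ is omitted by one of these, so it is not subdivided.

Consider $35$. If $(1234)$ is a state, the same use of (ii), starting from $\langle54321\rangle$, shows that no edge at $5$ is subdivided. Otherwise, pivoting on $45$ in $\langle12345\rangle$ gives $\langle51234\rangle$. Then $(5123)$ is a state by (i), and it omits $35$. So $35$ is not subdivided. Starting from $\langle15234\rangle$ instead gives the same conclusion for $24$. □

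Thus $V$ is a 5-clique, and every state has six edges inside it.

Suppose finally that $G$ has no parallel edges. The four vertices of a basic cycle have exactly three perfect matchings. By (G), the two on the cycle differ in weight by exactly $2$, and the weight of the third is their mean.

Subtract rows of $A$ from $w$ so that $w_{12}=w_{13}=w_{14}=w_{15}=w_{24}=0$. After a change of sign if necessary, the four states in (1) give
$$2w_{45}=w_{25}=2,\qquad 2w_{34}=w_{45}+w_{35},\qquad 2w_{23}=w_{34},\qquad 2w_{25}=w_{23}+w_{35}.$$
Hence $w_{23}=w_{45}=1$, $w_{25}=w_{34}=2$ and $w_{35}=3$.

Now add row $1$ of $A$ to $w$ and subtract rows $3$ and $5$. The result is $1$ on the cycle $1,2,5,3,4$ and $0$ on its complement. So $X\cong B_{10}$, and $G$ is not a counterexample. This proves Proposition 2.1 and Theorem 1.1. □

## 3 Proof of Theorem 1.3

We use the familiar method of subtracting a generator until a facet is reached (see, for example, [8, 1]). Let $\pi$ be the deletion of coordinates, restricted to the span of $X$. We show by induction on $n$ that every $\mathbf z\in\mathrm{cone}(X)$ lies in $\mathrm{cone}(Y)$ for some $Y\subseteq X$ with $|Y|\le n+k$ and $\mathbb ZY=\mathbb ZX$. The case $n=0$ is trivial.

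Choose a nonzero $\mathbf v\in X$, and subtract from $\mathbf z$ the largest multiple of $\mathbf v$ that keeps it in the cone. We reach a point $\mathbf z'$ on a facet $F$ not containing $\mathbf v$. The set $X'=X\cap F$ is a Hilbert basis, it generates all points of $\mathbb ZX$ in the span of $F$, and $\pi(X')$ is unimodular. Let $Y'\subseteq X'$ be the set given by induction for $\mathbf z'$.

Let $\varphi$ be the linear form that vanishes on $F$, is nonnegative on $X$, and maps $\mathbb ZX$ onto $\mathbb Z$. A lattice point with $\varphi=1$ can be moved into the cone by adding a large multiple of the sum of $X'$. Since $X$ is a Hilbert basis, some $\mathbf u\in X$ has $\varphi(\mathbf u)=1$.

If $\pi(X')$ has rank $n-k$, then $|Y'|\le(n-1)+(k-1)$, and we take $Y=Y'\cup\{\mathbf u,\mathbf v\}$.

Otherwise $\pi(X')$ has rank $n-k-1$. Then $|Y'|\le(n-1)+k$, and $\varphi$ factors through $\pi$. By unimodularity, $\pi(\mathbf u)$ is an integer combination of $\pi(\mathbf v)$ and $\pi(X')$. So $\varphi(\mathbf v)=1$, and we take $Y=Y'\cup\{\mathbf v\}$. This completes the induction.

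For each such $Y$, the finitely many lattice points $\sum_{\mathbf y\in Y}\lambda_{\mathbf y}\mathbf y$ with $0\le\lambda_{\mathbf y}<1$ are integer combinations of $Y$. Choose $m$ so that all coefficients in these combinations are at least $-m$. Then every lattice point of
$$m\sum_{\mathbf y\in Y}\mathbf y+\mathrm{cone}(Y)$$
belongs to $\mathrm{int.cone}(Y)$. So the vectors needing more than $n+k$ elements lie within bounded distance of finitely many hyperplanes, and they have density zero.

For sharpness, take the direct sum of $k$ copies of $B_{10}$. It has rank $6k$ and arises from the incidence matrix of $k$ disjoint copies of $K_5$ by adding $k$ rows. By [1, proof of Theorem 2], the least number of elements that suffices outside a set of density zero is $7k$. □
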